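\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\begin{document}
\title{The Price of Silence in Multi-Agent Maze Traversal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In multi-agent maze traversal, $n$ agents enter an unknown graph one after another and must reach a hidden goal without colliding. Local messages are known to suffice for a makespan that is asymptotically optimal as $n\to\infty$. We determine what is lost when no messages can be sent. Our agents are synchronous, are numbered in order of entry, and have no clock before they enter. They recognize the node they stand on, sense which adjacent nodes are occupied, and may step out of the goal. If they enter at a single leaf, nothing is lost asymptotically: a deterministic silent algorithm has makespan $2n+O(|\mathcal E|)$ on a graph with edge set $\mathcal E$, and its average sum-of-fuels tends to the shortest-path length. With two entry leaves, no silent algorithm is asymptotically optimal on all mazes. With any number of entry leaves, attached to distinct non-goal nodes, the worst-case loss on mazes with at most $N$ nodes is a factor of $\Theta(\log\log N)$. The upper bound uses shared random bits, and the lower bound allows them.
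\end{abstract}

\section{Introduction}
Robots in pipes, mines and caves cannot count on their radios. This matters most when a large group has to pass through the same narrow passages. One robot can find the way, but all others must learn it, and a robot that stops to show the way holds up those behind it.

Multi-Agent Maze Traversal (MAMT) asks $n$ agents to reach a common, hidden goal in an unknown graph without collisions. For trees, it was addressed with global communication by Kivelevitch and Cohen~\cite{KC} and with local communication by Argote-Gerald et al.~\cite{AG}. Rau et al.~\cite{Rau} treat general graphs whose start node is a leaf. Their agents exchange messages over two hops in every time step, and their makespan is asymptotically equivalent to that of agents with full knowledge. Both~\cite{AG} and~\cite{Rau} leave unreliable communication to future work. We ask whether the messages are needed in the first place, and how much time they save.

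Silent agents have been studied for other tasks. In the filling problem~\cite{Hsiang}, robots enter through doors and must occupy every node. This is possible without messages~\cite{BDS,HLF}, but each robot settles in the graph, so no lasting flow has to be sustained. Movements can also replace messages~\cite{DDPS}, an idea used for gathering~\cite{BDP} and collision-free exploration~\cite{BP}. We borrow this idea, but by itself it costs throughput: a node used for signaling is not passing agents on. Work on collective exploration, most recently~\cite{CM}, bounds the time to visit all nodes when agents may share nodes.

A related problem is to describe a flow by little information per node. One weight per node suffices for near-optimal fractional matchings~\cite{AZM} and flows in acyclic networks~\cite{LMRX}, and labels of logarithmic length certify the value of a maximum flow~\cite{Tra}. We need labels of doubly logarithmic length from which disjoint paths can be followed. Our construction combines node potentials with randomized rounding~\cite{RT} and rejection sampling from shared random bits~\cite{HJMR}.

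We use the movement rules of~\cite{Rau}, which allow an agent to leave the goal, and extend them to several start leaves. Agents are numbered in order of entry, recognize their current node, and have no clock before entering. Our contributions are:
(i)~For one start leaf, we give a deterministic silent algorithm with makespan $2n+O(|\mathcal E|)$. This matches the worst-case guarantee of~\cite{Rau} with Tr\'emaux's algorithm, up to the constant in the additive term. Our algorithm is also asymptotically optimal in fuel. That of~\cite{Rau} need not be: its agents only enter nodes that its exploring agent has visited, so all of them may take the long way around a cycle.
(ii)~For two start leaves, we prove that silent agents lose a constant factor on some maze, whereas communicating agents lose nothing.
(iii)~For any number of start leaves, we give a silent algorithm with shared random bits that loses a factor of $O(\log\log N)$ on $N$-node mazes as $n\to\infty$.
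(iv)~We prove a matching lower bound. To our knowledge, these are the first bounds on the value of communication in MAMT.

Section~\ref{sec:problem} fixes the model, Section~\ref{sec:alg} presents and analyzes the algorithms, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:problem}
A maze is a connected, simple, undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N$ nodes, a goal $g$, and a nonempty ordered set $\mathcal S\subseteq\mathcal V\setminus\{g\}$ of start nodes. Every start node is a leaf, and its neighbor is called its \emph{gate}. The gates are distinct from each other and from $g$. We write $\Gamma(u)$ for the set of neighbors of $u$. The mazes of~\cite{Rau} have $|\mathcal S|=1$; we omit only their trivial case of a start node adjacent to $g$.

There are $n>|\mathcal S|$ agents with IDs $1,\dots,n$. At time $0$, the first $|\mathcal S|$ are \emph{active}, one on each start node. Whenever an agent leaves a start node, the inactive agent of least ID, if any, becomes active there at the same moment. Ties follow the order on $\mathcal S$. In each time step, every active agent waits or moves along an edge. For a node $v\ne g$, two agents may not be on $v$ at the same time (\emph{vertex conflict}), and no agent may move onto $v$ in a step in which another leaves it (\emph{following conflict}). The goal holds any number of agents and never counts as occupied. Agents may leave it again, and our algorithms use this.

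Nodes have unique labels. The edges at each node are numbered by \emph{ports}, arbitrarily but consistently for all agents, as in~\cite{AG}. At every time, an active agent observes
\begin{itemize}
\item the label and ports of its node, and the port through which it entered;
\item whether it is on $g$, and which port, if any, leads to $g$;
\item which ports lead to occupied nodes.
\end{itemize}
It sees neither the labels of adjacent nodes nor the IDs of other agents, and it cannot mark nodes. An algorithm is \emph{silent} if the moves of each agent depend only on its ID, its observations since activation and, for randomized algorithms, a random string that is shared by all agents and independent of the maze. In particular, an agent is not told its activation time. Conflicts must never occur. Memory and local computation are unrestricted. Our algorithms know neither $n$ nor $N$.

The \emph{makespan} $M(n)$ is the first time at which all agents are on $g$. The \emph{average sum-of-fuels} is the total number of moves divided by $n$. Let $M_{FK}(n)$ be the least makespan possible with full knowledge of the maze. The \emph{asymptotic ratio} of an algorithm on a maze is
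\[
R_\infty=\limsup_{n\to\infty}\ \mathbb E[M(n)]/M_{FK}(n).
\]
Paths from $\mathcal S$ to $g$ that share no node except $g$ are called \emph{lanes}, and $\kappa$ is the largest possible number of lanes.

\begin{lemma}\label{lem:fk}
$2n/\kappa\le M_{FK}(n)\le 2n/\kappa+O(N^2)$.
\end{lemma}
\begin{proof}
By Menger's theorem, some $\kappa$ nodes other than $g$ meet all paths from $\mathcal S$ to $g$. Replace any start node among them by its gate. In a schedule of makespan $M$, every agent visits one of these nodes at a time in $[1,M-1]$. Different agents cannot be on such a node at consecutive times, so $n\le\kappa M/2$. Conversely, send one agent every two steps along each of $\kappa$ lanes. Afterwards, let the agents on unused start nodes walk to $g$ one at a time. \qed
\end{proof}

\section{Algorithm Design}\label{sec:alg}
Agents moving along a path at full rate are two nodes apart and cannot sense each other. Our first algorithm, \textsc{Pipe}, therefore closes every wrong turn with a parked agent. With several lanes this is impossible, since a wrong turn may lead into another lane. Our second algorithm, \textsc{Lanes}, lets agents signal to their successors and keeps the signals very short.

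In both algorithms agent $1$, the \emph{head}, first maps $\mathcal G-\mathcal S$ by depth-first search and returns to its gate. This takes $O(|\mathcal E|)$ steps, during which the head never waits and no other agent moves. The head recognizes start nodes as the occupied neighbors, so it then knows the whole maze.

\subsection{One Start Node}
The head chooses a shortest path $v_0,\dots,v_d=g$ from the start node. A \emph{side node} is a node off this path that is adjacent to some $v_h$ with $1\le h\le d-2$; the least such $h$ is its \emph{anchor}. Let $w_1,\dots,w_m$ be the side nodes, with anchors $a_1\le\dots\le a_m$, where nodes with the same anchor $h$ are sorted by their port at $v_h$. Agent $j+1$ is called \emph{follower} $j$.

\emph{Initialization:} The head waits one step on $v_1$ and moves to $v_2$. We reset time so that it arrives there at time $0$. Follower $1$ starts when it has seen $v_1$ occupied at two consecutive times. The other followers start on activation.

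\emph{Follower Decisions:} An \emph{exit} is a port, other than the entry port, that leads to an unoccupied node. If $g$ is adjacent, the follower moves there and stops. Otherwise, it waits if there is no exit and takes the exit if there is exactly one. If there are several, it waits one step, takes the least exit available then, and \emph{parks}.

\emph{Head Decisions:} Put $b_0=0$, $b_j=a_j$ for $1\le j\le m$, and $b_j=d-1$ for $j>m$. The head computes the time $t_j(h)$ at which follower $j$, if it exists, should complete its $h$-th move. Let $t_1(0)=0$, let $t_j(0)=t_{j-1}(1)$ for $j\ge2$, and let
\begin{equation}\label{eq:time}
t_j(h)=1+\max\{t_j(h-1),\,t_{j-1}(h+1)\}\qquad(1\le h\le b_j),
\end{equation}
where the second term is omitted if $h>b_{j-1}$. Finally, $t_j(b_j+1)$ is $t_j(b_j)+2$ if $j\le m$, and $t_j(b_j)+1$ otherwise. For $j=1,\dots,m$, the head walks to $v_{a_j+2}$, waits, \emph{blocks} $v_{a_j+1}$ by standing on it at the single time $t_j(a_j)+1$, and returns to $v_{a_j+2}$. It then walks to $g$ and checks $v_{d-1}$ at the times $t_j(d-1)$, $j>m$, until it finds that node empty.

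\emph{Collection:} The head walks back to $v_1$ without waiting. It then walks to $g$ slowly, standing on $v_h$ at the four times $k_0+4h,\dots,k_0+4h+3$ for some $k_0$. A parked follower $j$ watches the node it came from. When it first sees that node occupied at three consecutive times $k,k+1,k+2$, it plans to arrive there at time $k+5j$. From then on it spends four times on each node. It leaves for $g$ if $g$ is adjacent, and otherwise for the neighbor that was occupied at the third of these times and empty at the fourth.

\subsection{Several Start Nodes}
A \emph{key} is a pair $z=(i,j)$ of positive integers. For every node label $u$ and key $z$, the shared string provides an independent, uniformly random order $<_{u,z}$ of the ports at $u$. From its map, the head computes the node sets $F_1,\dots,F_q$ of Lemma~\ref{lem:flow} below. Key $(i,j)$ \emph{selects} the arc $uv$ if $i\le q$ and $v$ comes first in $\Gamma(u)\cap F_i$ under $<_{u,(i,j)}$. Let $\mathcal D_L$ be the digraph of all arcs selected by keys with $j\le L$.

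\emph{Lanes and Tags:} The head finds the least $L$, called $L^*$, for which $\mathcal D_L$ contains at least $\kappa/48$ lanes, and takes such lanes. It restarts each lane from the start node of the last gate on it, and then lets it go to $g$ from its first neighbor of $g$. The lanes remain disjoint, and gates of unused start nodes lie on no lane.

On a lane $u_0,\dots,u_r=g$, the first and last arcs get a blank key, and every other arc gets a key that selects it. For $1\le h<r$, the \emph{tag} $\tau(u_h)$ consists of the keys of the arcs entering and leaving $u_h$, its \emph{in-key} and \emph{out-key}. A tag is written as four fields of equal length with $\ell=4\lceil\log_2(q+L^*+1)\rceil$ bits in total.

\emph{Initialization:} An agent other than the head is a \emph{listener} unless it sees its gate occupied both at activation and one step later. The head can send a listener any bit string by visiting its gate repeatedly. Stays of two, three and four times mean $0$, $1$ and ``end'', and shorter stays are ignored. Between stays, the head steps for a single time onto a neighbor outside $\mathcal S$. In this way it tells the listener on each lane, the \emph{pioneer}, the value $\ell$, the ports and tags of its lane, and how long to wait. All pioneers start at the same time, after the head has reached $g$.

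\emph{Rounds:} Time is now divided into rounds of $P=2\ell+5$ times: one arrival time, followed by windows $0$ and $1$ of $\ell+2$ times each. In a round in which an agent has \emph{position} $h$, it stands on $u_h$, with one exception. If $h\ge2$, then in window $\lfloor h/2\rfloor\bmod2$ it spells the word $1\,\tau(u_{h-1})\,0$, standing on $u_{h-1}$ for a $1$ and on $u_h$ for a $0$. After the round it advances to position $h+1$, or stops if $h=r$.

A pioneer has position $0$ in the first round. Any later agent on the lane is activated when its predecessor reaches position $1$, and it sits out that round. It sees its gate occupied for exactly $P$ times, from which it learns $\ell$ and the round boundaries. In the next round it has position $0$.

\emph{Reading:} In window $(\lfloor h/2\rfloor+1)\bmod 2$, an agent other than a pioneer records the occupancy sequence behind each port. If a sequence has the form $1\,\tau\,0$, the port \emph{shows} the tag $\tau$. At position $0$, the agent will advance through its only port, and next to $g$ it will advance to $g$. Otherwise, let $z$ be the out-key of $u_h$. Among the ports that show a tag with in-key $z$, it chooses the first under $<_{u_h,z}$. It remembers the tag shown at the chosen port.

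\emph{Collection:} From $g$, the head sees an agent arrive on the last inner node of each lane every second round. Once every lane has missed an arrival, the head visits the remaining listeners. It gives them routes and waiting times such that they walk to $g$ one at a time after its own return.

\subsection{Mathematical Analysis}
We begin with \textsc{Pipe}.

\begin{theorem}\label{thm:pipe}
On every maze with one start node, at distance $d$ from the goal, the deterministic silent algorithm \textsc{Pipe} causes no conflict, has makespan $2n+O(|\mathcal E|)$, and has average sum-of-fuels $d+O(|\mathcal E|/n)$.
\end{theorem}
\begin{proof}
First consider the motion prescribed by the timetable. By~\eqref{eq:time}, followers keep their order on the path and enter a node only after it has been empty. The head starts two nodes ahead of follower $1$. After its $j$-th block it is back on $v_{a_j+2}$ at time $t_j(a_j)+2$, before follower $j+1$ reaches $v_{a_j}$. Hence it is in time for every block, and at all other times before the collection it is on $g$ or at least two nodes ahead of every follower on the path. This motion has no conflict.

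The followers keep to the timetable, by induction on time. Let follower $j$ be on $v_h$ with $h\le d-2$. If $j>m$ or $h<a_j$, every side node adjacent to $v_h$ is some $w_i$ with $i<j$ and $a_i\le h$, so follower $i$ is already parked on it. A shortest path has no chords. The only possible exit therefore leads to $v_{h+1}$, and the follower moves as in~\eqref{eq:time}. If $j\le m$ and $h=a_j$, then on arrival the exits lead to $v_{h+1}$ and to the $w_i$ with $i\ge j$ and $a_i=h$. The follower waits, the head blocks $v_{h+1}$, and the follower parks on $w_j$.

Induction on $j$ and $h$ gives
\[
t_j(h)\le h+2(j-1)+\min\{j-1,m\},\qquad t_j(h+1)-t_j(h)\le2
\]
for $1\le h\le b_j$. For the second inequality, note that if the second term of~\eqref{eq:time} determines $t_j(h+1)$, then $t_j(h+1)-t_j(h)\le t_{j-1}(h+2)-t_{j-1}(h+1)$. The head first finds $v_{d-1}$ empty for $j=\max\{n,m+1\}$, hence by time $2n+3m+d$. By then every follower is parked or on $g$.

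So far no follower has stayed on an inner path node for three times. Since follower $j$ parked, the head has not waited on $v_{a_j}$. Thus the slow walk is what triggers follower $j$, and it reaches $v_{a_j}$ at time $k_0+4a_j+5j$. Regard the head as follower $0$. We claim that each parked follower $j$ arrives on $v_h$ at time $T=k_0+4h+5j$ for all $h\ge a_j$. Suppose that this has held so far and that $h\le d-2$. Then:
\begin{itemize}
\item $v_{h+1}$ is vacated by follower $j-1$ at time $T+3$;
\item $v_{h-1}$ is vacated only at times congruent to $T$ modulo $5$;
\item an adjacent side node $w_i$ is vacated only at time $k_0+4a_i+5i\equiv T+h-a_i\pmod 5$, and $h-a_i\in\{0,1,2\}$ because the path is shortest.
\end{itemize}
So follower $j$ moves to $v_{h+1}$, which proves the claim. Successive stays on a node are separated by one empty time, so there is no conflict. The collection takes $O(d+m)$ steps, which gives the makespan. The head makes $O(|\mathcal E|)$ moves, at most $m$ followers make $d+2$, and all others make $d$. \qed
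\end{proof}

The analysis of \textsc{Lanes} rests on a large flow that treats many neighbors alike. For a flow $f$, write $f_u=\sum_vf_{uv}$ for the flow leaving $u$.

\begin{lemma}\label{lem:flow}
Every maze has node sets $F_1,\dots,F_q$ with $q=O(\log^3N)$, an acyclic flow $f$ from $\mathcal S$ to $g$ of value $\phi\ge\kappa/4$, and a division of the arcs into heavy and light ones, such that
\begin{enumerate}
\item $f_u\le3$ for every node $u$;
\item the flows on all light arcs sum to at most $2^{-8}$;
\item every heavy arc $uv$ has an index $i=i(uv)$ with $v\in F_i$ and $f_{uv}\,|\Gamma(u)\cap F_i|\le2^{11}f_u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K=\lceil2\log_2N\rceil+8$ and $\varepsilon=1/(4N)$. Give each node a real potential $\pi_v$ and a length $p_v$, subject to $\pi=0$ on $\mathcal S$, $\pi_g=1$, $p_g=0$, and $p_v\ge\varepsilon$ for $v\ne g$. Choose them to minimize
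\[
\sum_{v}p_v+\frac1K\sum_{\{u,v\}\in\mathcal E}\frac{|\pi_v-\pi_u|^{K+1}}{(p_u+p_v)^K}.
\]
Truncating $\pi$ to $[0,1]$ does not increase this function, and the function tends to infinity with any $p_v$. So a minimizer with $0\le\pi\le1$ exists. For adjacent nodes put
\[
\xi_{uv}=\frac{\pi_v-\pi_u}{p_u+p_v},\qquad f_{uv}=\max\{\xi_{uv},0\}^K,\qquad \sigma_u=\sum_{v\in\Gamma(u)}|\xi_{uv}|^{K+1}.
\]
The derivative with respect to $\pi_u$ vanishes for $u\notin\mathcal S\cup\{g\}$, which says that $f$ is conserved at $u$. As $f$ runs toward higher potential, it is an acyclic flow from $\mathcal S$ to $g$. For $u\neq g$, the derivative with respect to $p_u$ is $1-\sigma_u$. Hence $\sigma_u\le1$, with equality if $p_u>\varepsilon$. In particular,
\begin{equation}\label{eq:lip}
|\pi_v-\pi_u|\le p_u+p_v\quad\text{on every edge}.
\end{equation}
Also $p_u\le2$, since $p_u>\varepsilon$ implies $1=\sigma_u\le Np_u^{-K-1}$.

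Call $uv$ heavy if $\xi_{uv}\ge1/2$. A light arc carries less than $2^{-K}$, which gives (2). It also gives (1), as $f_u\le2\sigma_u+N2^{-K}\le 3$ for $u\ne g$, and $f_g=0$. By~\eqref{eq:lip}, the lengths on each of $\kappa$ lanes sum to at least $1/2$. Therefore
\[
\phi=\sum_{uv}f_{uv}(\pi_v-\pi_u)=\sum_{u\ne g}p_u\sigma_u\ge\sum_up_u-N\varepsilon\ge\frac\kappa2-\frac14\ge\frac\kappa4 .
\]

For every power of two $T\in[\varepsilon,4]$ and all integers $0\le a\le K$ and $0\le b<4K$, include the set
\[
\{v:\ p_v\le T,\ \lfloor Kp_v/T\rfloor=a,\ \lfloor K\pi_v/T\rfloor\equiv b \!\!\pmod{4K}\}
\]
among the $F_i$. These are $O(\log^3N)$ sets. Given a heavy arc $uv$, choose $T$ with $T/2<p_u+p_v\le T$, and let $F_i$ be the set for this $T$ that contains $v$.

Let $w\in\Gamma(u)\cap F_i$. Applying~\eqref{eq:lip} to both edges gives $|\pi_w-\pi_v|\le3T$. So $\lfloor K\pi_w/T\rfloor$ and $\lfloor K\pi_v/T\rfloor$ differ by less than $4K$, and being congruent, they are equal. Thus $|\pi_w-\pi_v|\le T/K$ and $|p_w-p_v|\le T/K$. Since $\pi_v-\pi_u>T/4$ and $K\ge8$,
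\[
f_{uw}\ge\frac{(1-4/K)^K}{(1+2/K)^K}\,f_{uv}\ge\frac{2^{-8}}{e^2}\,f_{uv}\ge2^{-11}f_{uv}.
\]
Summing over $w$ proves (3). \qed
\end{proof}

\begin{lemma}\label{lem:sample}
$\mathbb E[L^*]=O(\log^4N)$, and hence $\mathbb E[\ell]=O(\log\log N)$.
\end{lemma}
\begin{proof}
Let $\delta=2^{-11}/q$, $\beta=\lceil\ln N\rceil$ and $L_0=\lceil48\beta/\delta\rceil$. We show that $\mathcal D_{L_0}$ contains at least $\kappa/48$ lanes with probability at least $1/2$. Disjoint ranges of $j$ are independent, so this gives $\mathbb E[L^*]\le2L_0$. Jensen's inequality then bounds $\mathbb E[\ell]$.

At each node $u$ with $f_u>0$, run trials $j=1,2,\dots$ using additional random bits. Trial $j$ picks $i\le q$ uniformly. If key $(i,j)$ selects a heavy arc $uv$ with $i(uv)=i$, the trial outputs this arc with probability $2^{-11}|\Gamma(u)\cap F_i|f_{uv}/f_u$, which is at most $1$ by Lemma~\ref{lem:flow}. Each heavy arc is then output with overall probability $\delta f_{uv}/f_u$. Use part of the remaining probability to output each light arc with overall probability $\delta f_{uv}/f_u$ as well. All trials are independent, each has an output with probability $\delta$, and an output equals $uv$ with probability $f_{uv}/f_u$.

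Run $\kappa\beta$ walks one after another. Each starts at $s\in\mathcal S$ with probability $f_s/\phi$ and always follows the first unused output of its current node. The walks are independent. As $f$ is acyclic, each is a path to $g$ that uses $uv$ with probability $f_{uv}/\phi$ and visits $u\ne g$ with probability $f_u/\phi\le12/\kappa$.

By Chernoff's bounds, a given $u\ne g$ is visited more than $24\beta$ times with probability at most $e^{-4\beta}$, and its first $L_0$ trials have fewer than $24\beta$ outputs with probability at most $e^{-6\beta}$. A walk uses a light arc with probability at most $2^{-8}/\phi\le2^{-6}$. By Markov's inequality, more than half of the walks do so with probability at most $2^{-5}$.

With probability at least $1-N^{-3}-N^{-5}-2^{-5}>1/2$, none of these events occurs. Then at least $\kappa\beta/2$ walks lie in $\mathcal D_{L_0}$, and no node other than $g$ lies on more than $24\beta$ of them. Separating $\mathcal S$ from $g$ in $\mathcal D_{L_0}$ thus takes at least $\kappa/48$ nodes, and Menger's theorem gives the lanes. \qed
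\end{proof}

\begin{theorem}\label{thm:lanes}
On every maze with $N$ nodes, the silent algorithm \textsc{Lanes}, which uses shared random bits, causes no conflict and has expected makespan $O((n/\kappa)\log\log N)+N^{O(1)}$. In particular, $R_\infty=O(\log\log N)$.
\end{theorem}
\begin{proof}
We show by induction on the rounds that an agent with position $h$ is on $u_h$ at the arrival time and knows the tags of the lane nodes it has reached. Pioneers are told all they need.

Consider a window of the current round. If an agent at position $h$ spells in it, then $u_{h-1}$ has the occupancy sequence $1\,\tau(u_{h-1})\,0$, and the sequence of $u_h$ begins with $0$. Every node not used for spelling has a constant sequence. Thus a port that shows a tag shows the true tag of the node behind it.

Now take an agent other than a pioneer at position $h\le r-2$. Its predecessor has position $h+2$ and spells $\tau(u_{h+1})$ in the window in which the agent reads. This settles the case $h=0$. For $h\ge1$, let $z=(i,j)$ be the out-key of $u_h$. Every node with in-key $z$, on whatever lane, lies in $F_i$. The node $u_{h+1}$ has in-key $z$ and comes first under $<_{u_h,z}$ in all of $\Gamma(u_h)\cap F_i$. So the agent chooses $u_{h+1}$ and learns its tag, whichever other neighbors show tags. At position $r-1$ it sees $g$. This completes the induction.

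Lanes are disjoint, and agents on one lane use disjoint sets of nodes within a round. Every word ends with $0$, so the node onto which an agent advances is empty at the last time of the round. Hence there is no conflict. The remaining listeners are not disturbed, since their gates lie on no lane. A lane misses an arrival only after the inactive agents have run out and its last agent has stopped, so the collection is safe as well.

Each of at least $\kappa/48$ lanes admits one agent every $2P$ steps. Mapping, initialization, the passage of the last agents and the collection take $\ell N^{O(1)}$ steps. Thus $M(n)\le96Pn/\kappa+\ell N^{O(1)}$, and Lemmas~\ref{lem:fk} and~\ref{lem:sample} finish the proof. \qed
\end{proof}

\begin{corollary}\label{cor:var}
(a) On mazes of maximum degree $\Delta$, a deterministic silent algorithm has $R_\infty=O(\log\Delta)$. (b) If adjacent agents can exchange messages, a deterministic algorithm has $R_\infty=1$ on every maze.
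\end{corollary}
\begin{proof}
Use \textsc{Lanes} with any $\kappa$ lanes, shortened as before. For (a), let the tag of a node be the number of its forward port; an agent then already knows which port to read. For (b), omit the rounds and send one agent every two steps along each lane. While on the gate, an agent passes the ports of its lane to the agent just activated. \qed
\end{proof}

\section{Lower Bounds}\label{sec:lower}
In both lower bounds we fix the graph and choose port numbers at random. We also fix the shared string, so that the algorithm is deterministic, and bound the mean makespan over the numberings. The bound remains valid on averaging over the string. There are finitely many numberings, so one of them attains the bound for infinitely many $n$. The proofs apply even if the agents know $n$ and everything about the maze except its port numbers.

\subsection{Two Start Nodes}
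\begin{theorem}\label{thm:two}
For every silent algorithm, randomized or not, there is a maze with $11$ nodes and two start nodes on which $R_\infty\ge1+1/290$.
\end{theorem}
\begin{proof}
Take two paths $x_0,\dots,x_4,g$ and $y_0,\dots,y_4,g$ with start nodes $x_0,y_0$. Add the edges $\{x_i,y_i\}$ and $\{x_i,y_{i+1}\}$ for $i=1,2,3$. Then $M_{FK}(n)=n+O(1)$. Number the ports at $x_1,x_2,x_3$ independently and uniformly at random.

Every agent visits each layer $\{x_i,y_i\}$, $1\le i\le4$. Its \emph{first visit} to a layer comes from the preceding layer or a start node, and the node visited was empty one step earlier. Call $k\in\{0,\dots,M-1\}$ \emph{regular} if each of the eight layer nodes has a first visit at time $k$ or $k+1$. In each layer, the $n$ first visits account for $2n$ of the $2M$ pairs of a node and a time. So at most $8(M-n)$ times are not regular.

At least $n-M/2$ first visits take place on $x_4$. Call an agent \emph{smooth} if it makes such a visit at a time $k$ for which $k-8,\dots,k$ are regular, and if it is not the last agent activated on $x_0$. The number of smooth agents is at least
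\begin{equation}\label{eq:smooth}
n-M/2-72(M-n)-O(1).
\end{equation}

Consider a smooth agent. During $[k-8,k]$, each layer node alternates between being empty and having a first visit. First visits to $x_{i+1}$ can only come from $x_i$. So for $i=1,2,3$, every agent on $x_i$ moves to $x_{i+1}$, and first visits to $y_{i+1}$ must come from $y_i$. Consecutive nodes of each path are therefore occupied at opposite parities. Relative to $k$, this leaves two possible occupancy patterns. The smooth agent is on $x_i$ at time $k-4+i$. It was activated at time $k-5$, when its predecessor entered $x_1$, and $x_0$ is occupied again when it leaves.

Fix an ID and one of the two patterns, and give the agent the observations that the pattern produces along this trajectory. On $x_i$, $1\le i\le3$, both $x_{i+1}$ and one of $y_i,y_{i+1}$ are empty. Exchanging their ports at $x_i$ changes no observation made so far. The agent thus chooses $x_{i+1}$ with conditional probability at most $1/2$. Hence each ID is smooth with probability at most $2\cdot2^{-3}=1/4$. Taking expectations in~\eqref{eq:smooth} gives $\mathbb E[M]-n\ge n/290-O(1)$. \qed
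\end{proof}

The proof also applies if $x_0$ and $y_0$ are merged into one start node of degree two. One agent per step can leave it, so $M_{FK}(n)=n+O(1)$ still holds. Only the pattern with $x_1$ and $y_1$ at opposite parities occurs, and a smooth agent is activated at time $k-4$. The assumption that the start node is a leaf is therefore essential for the asymptotic optimality in Theorem~\ref{thm:pipe}.

\subsection{Many Start Nodes}
Fix an integer $H\ge6$. Put $\mu=4^H$, $\lambda=2^\mu$ and $X=\{0,\dots,\lambda^\mu-1\}$. Let $U$ and $W$ be disjoint copies of $X\times\{1,\dots,\mu\}$. For $x\in X$ and $1\le j\le\mu$, define the \emph{block}
\[
B_j(x)=\{(y,j)\in W:\ \lfloor y/\lambda^j\rfloor=\lfloor x/\lambda^j\rfloor\},
\]
which has $\lambda^j$ nodes. Join each $(x,i)\in U$ to all of $B_1(x),\dots,B_\mu(x)$ and to a start node of its own. Join each node of $W$ to $g$. Every node of $U$ is adjacent to its copy in $W$, so $\kappa=\mu\lambda^\mu$ and $N=3\kappa+1$. In particular, $\log_2\log_2N=4H+o(1)$. At each $u\in U$ the start node has port $0$, and the other ports are numbered uniformly at random, independently for different $u$.

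Within $H$ times, a node of $W$ has one of only $2^H$ occupancy sequences. The next lemma shows that most nodes are then lost among far more numerous nodes with the same sequence.

\begin{lemma}\label{lem:hide}
For every coloring of $W$ with $2^H$ colors, all but at most $\kappa/(4H)$ nodes of $W$ can be declared \emph{hidden} so that the following holds. For each $u\in U$ and each color, at most a fraction $2\mu/\lambda$ of the neighbors of $u$ with that color are hidden.
\end{lemma}
\begin{proof}
A color is \emph{frequent} in a block if at least a fraction $1/\mu$ of the block has it. Declare $(y,j)$ hidden if its color is frequent in $B_{j'}(y)$ for some $j'>j$.

Fix $x\in X$ and a color $c$. Let $J$ be the largest $j$ such that $c$ is frequent in $B_j(x)$, or $0$ if there is none. For $(y,j)\in B_j(x)$ and $j'>j$ we have $B_{j'}(y)=B_{j'}(x)$. So the nodes of color $c$ in $B_j(x)$ are hidden exactly when $j<J$. If $J\ge1$, a node $(x,i)\in U$ has at least $\lambda^J/\mu$ neighbors of color $c$, of which at most $\sum_{j<J}\lambda^j\le2\lambda^{J-1}$ are hidden. If $J=0$, none is hidden.

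Let $e_j(x,c)$ be the fraction of $B_j(x)$ that has color $c$ and is not hidden. It is $0$ for $j<J$ and less than $1/\mu$ for $j>J$, so $\sum_je_j(x,c)\le2$. Each block of size $\lambda^j$ arises from $\lambda^j$ values of $x$. The number of nodes that are not hidden is therefore
\[
\sum_{x,c,j}e_j(x,c)\le2^{H+1}\lambda^\mu=2^{1-H}\kappa\le\kappa/(4H).
\]
\qed
\end{proof}

Divide the agents into $\lfloor n/\kappa\rfloor$ \emph{batches} of $\kappa$ consecutive IDs, ignoring the remainder. The \emph{window} of a batch consists of the $H$ times beginning with its first activation. A batch is \emph{fast} if at least half of its members reach $g$ within its window.

\begin{lemma}\label{lem:fast}
Each batch is fast with probability at most $1/2$.
\end{lemma}
\begin{proof}
The \emph{record} of the batch lists, for each time of the window, which nodes are occupied and on which start nodes a member is activated. Times are counted from the beginning of the window. There are at most $2^{4\kappa H}$ possible records. A record also determines which member is activated where, because IDs are assigned in order.

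Fix a possible record in advance, without conditioning on its occurrence. Color each node of $W$ by its occupancy sequence in the record, and apply Lemma~\ref{lem:hide}. For $u\in U$, reveal the color behind each port of $u$.

A member activated on the start node of $u$ stays on these two nodes until it first enters $W$. Until then, its observations in the window follow from the record, the revealed colors and its own moves. The record thus \emph{predicts} the port, if any, through which it first enters $W$ within the window. At most $H$ members are activated on that start node in the window, so at most $H$ ports are predicted at $u$.

Given the revealed colors, the node behind a port is uniform among the neighbors of $u$ with that color. Call $u$ \emph{lucky} if a predicted port leads to a hidden node. This has probability at most $2H\mu/\lambda\le2^{-\mu/2}$. For the fixed record, it depends only on the ports at $u$, so these events are independent.

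Suppose that the batch is fast, and consider its true record. At least $\kappa/2$ members first enter $W$ within the window, all as predicted. Nodes that are not hidden can receive at most $H\cdot\kappa/(4H)=\kappa/4$ of them. So at least $\kappa/4$ enter hidden nodes, and at least $\kappa/(4H)$ nodes are lucky. By a union bound over records and subsets of $U$, this has probability at most
\[
2^{4\kappa H}\cdot2^\kappa\cdot2^{-\mu\kappa/(8H)}\le1/2,
\]
since $\mu/(8H)\ge4H+2$ for $H\ge6$. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
For every silent algorithm, even with shared random bits, and every sufficiently large $N$, there is a maze with at most $N$ nodes on which $R_\infty=\Omega(\log\log N)$.
\end{theorem}
\begin{proof}
Take the largest $H$ for which the above maze has at most $N$ nodes, so that $H=\Theta(\log\log N)$. The \emph{span} of a batch is the time between its first and last activations. The \emph{travel time} of an agent is the time from its activation to its first arrival on $g$. The spans sum to at most $M$. At most $3\kappa$ active agents are off the goal at any time, so the travel times sum to at most $3\kappa M$.

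A batch that is not fast has span at least $H/2$, or has more than $\kappa/2$ members with travel time at least $H/2$. There are at most $2M/H$ batches of the first kind and at most $12M/H$ of the second. By Lemma~\ref{lem:fast}, $14\,\mathbb E[M]/H\ge\lfloor n/\kappa\rfloor/2$. Lemma~\ref{lem:fk} now gives $R_\infty\ge H/56$ for some port numbering. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}
In the model of Section~\ref{sec:problem}, messages bring no asymptotic gain in makespan or fuel when agents enter at one leaf. With two start leaves they can save a constant factor. With arbitrarily many, the most they can save over silent agents with shared random bits is a factor of $\Theta(\log\log N)$, by Theorems~\ref{thm:lanes} and~\ref{thm:lower} and Corollary~\ref{cor:var}.

Our algorithms let agents leave the goal, and our lower bounds use the absence of a clock before activation. We have not determined the price of silence when either assumption is changed. Its order for deterministic algorithms and its exact value for two start nodes also remain open.

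\end{document}
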